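# Block Coordinate Descent under Nonlinear Nonseparable Constraints: The Exact Block Size and Dimension-Free Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many coordinates a feasible Block Coordinate Descent (BCD) method must update together under $m$ nonlinear equality constraints. For every analytic constraint system, regular block-$k$ stationary points are critical for all structured objectives if and only if $k$ is at least the size of the largest circuit of the constraint Jacobian. For continuously differentiable constraints, $k=m+1$ always suffices. With Lipschitz derivatives, and without any constraint qualification, an exactly feasible step on $m+1$ coordinates achieves half the decrease guaranteed for unconstrained greedy coordinate descent. We compute steps of this sparsity by randomized linear programming, without enumerating blocks. The resulting method reaches an $\epsilon$-Fritz John point in $\mathcal O((m+1)^4\epsilon^{-2})$ iterations, whatever the dimension. Inequalities are much cheaper than equalities: with $q$ of them, blocks of size $m+j$ leave a stationarity gap of at most order $\sqrt{\log(2q/j)/j}$, and this order is sharp for $\log q\lesssim j\ll q$.

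## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(x)+g(x),\quad s.t.\ u(x)=0,\tag{1}$$
under the following assumptions. **(i)** $f:\mathbb R^n\to\mathbb R$ and $u:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $J(x)$ is the Jacobian of $u$. **(ii)** $h(x)=\sum_ih_i(x_i)$ is proper, convex and lower semicontinuous, and its domain $X$ is closed. **(iii)** $g:\mathbb R^n\to\mathbb R$ is concave. For rates only, we add **(iv)**: for all $x,y\in X$,
$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1,\qquad \|J(x)-J(y)\|_{1\to1}\le L\|x-y\|_1 .$$

• **BCD Method Literature.** Yuan, Yuan and Sun [1] proposed solving Problem (1) by global minimization over small blocks, and reported good results with pairs of coordinates on the simplex and the sphere. They state that coordinate-wise stationary points are critical, and their linear rates assume a convex constraint set. For $m$ linear constraints, blocks of size $m+1$ are known to suffice [2–5].

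• **Existing Challenges.** Under nonlinear constraints, a sparse tangent direction leaves the feasible set, and projecting back generally moves every coordinate. A fixed set of $m$ coordinates may be unable to repair the error, because they may sit at their bounds or have nearly dependent Jacobian columns. The right repair coordinates depend on the error, which in turn depends on the repair.

• **Our Contributions.** **(i)** We find the exact block size for every analytic constraint system (Theorem 5.5). **(ii)** We give the trade-off between block size and stationarity under inequality constraints (Theorem 5.6). **(iii)** We prove a sufficient decrease bound for exactly feasible $(m+1)$-sparse steps that involves neither $n$ nor any minor of $J$ (Theorem 6.3). **(iv)** We compute $(m+1)$-sparse steps with polynomially many linear programs (Theorem 6.5). **(v)** We show that rules which fix the working set from first derivatives need exactly $2m+1$ coordinates (Theorem 7.1).

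• **Organization.** Sections 2 and 3 cover applications and earlier work, and Section 4 describes the methods. Sections 5 and 6 treat optimality and convergence. Section 7 treats working set selection. Proofs are in the Appendix.

• **Notations.** A point is feasible if it lies in $X$ and $u(x)=0$. We write $\|x\|_0$ for the number of nonzero entries, $\partial g$ for the superdifferential, and $\mathcal T(x)$ for the cone generated by $X-x$. We set $\Delta\triangleq\{w\ge0:\|w\|_1\le1\}$ and read $0\cdot h$ as the indicator of $X$. A *circuit* of a matrix is a minimal linearly dependent set of its columns. We define
$$\kappa(u)\triangleq\max\{|C|:\ C\text{ is a circuit of }J(y),\ u(y)=0,\ \operatorname{rank}J(y)=m\}\le m+1,$$
with $\max\emptyset=0$.

## 2 Motivating Applications

### 2.1 A Single Constraint

The three models of [1] are sparse index tracking, non-negative sparse PCA and penalized binary least squares. Their feasible sets are a simplex, the non-negative part of a sphere, and a box cut by a hyperplane. Each has $\kappa(u)=2$.

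### 2.2 Portfolios with Risk Constraints

Adding a variance target $x^\top\Sigma x=v$ to index tracking gives $m=2$, so triples suffice. Adding $q$ scenario-wise loss limits leads to the setting of Theorem 5.6.

### 2.3 Many Local Constraints and a Few Global Ones

Suppose that $p$ constraints are arbitrary and the rest act on disjoint groups of variables. An example is a matrix with unit-norm rows and $p$ side constraints. A circuit $C$ carries a kernel vector with full support, so a local gradient that is nonzero on $C$ is nonzero on at least two of its elements. Hence $|C|-1\le p+|C|/2$. Thus $\kappa(u)\le2p+2$, however large $m$ is.

## 3 Related Work

### 3.1 Linear Constraints

Rockafellar [2] showed that a kernel vector is a sign-consistent sum of vectors supported on circuits. This is the linear case of Theorem 5.5. Methods with blocks of size $m+1$ are analyzed in [3–5], with bounds that grow with $n$. Ramesh et al. [6] used the $\ell_1$ geometry to obtain a dimension-free rate for one sum constraint.

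### 3.2 Nonlinear Constraints

Feasible coordinate methods are available for particular manifolds [7], along tangent subspaces [8], and for constraints that separate across blocks [9]. Penalty methods handle general constraints but give up feasibility [10]. Cartis, Gould and Toint [11] obtained $\mathcal O(\epsilon^{-2})$ complexity with dense steps. Polyak and Tremba [12] take sparse $\ell_1$ Newton steps, whose supports can accumulate. To our knowledge, the results here are new for general nonlinear constraints.

### 3.3 Ideas Used in the Proofs

We use Brouwer's theorem as in Halkin's multiplier rule [13], together with the continuous basic solutions of Walkup and Wets [14]. The repair iteration in Appendix B.4 follows Lyusternik, Graves and Robinson [15]. Lemma 6.4 is a continuous analogue of the isolation lemma [16]. The linear part of Theorem 5.6 is an approximate Carathéodory bound. Its proof follows the discrepancy approach of [17, 18], with a barrier form of the potential in [19]. A related lower bound appears in [20].

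## 4 The Proposed Block Coordinate Descent Method

Fix $x\in X$, $\xi\in\partial g(x)$ and $r>0$. Let $D$ be the matrix whose columns $D_a$ are those vectors $\pm e_i$ with $x\pm re_i\in X$. Define
$$A\triangleq J(x)D,\quad c_a\triangleq\langle\nabla f(x)+\xi,D_a\rangle+\tfrac{h(x+rD_a)-h(x)}{r},\quad y(w)\triangleq x+rDw.\tag{2}$$
For $w\in\Delta$, the point $y(w)$ is a convex combination of $x$ and the points $x+rD_a$. So $y(w)\in X$ and $\|y(w)-x\|_0\le\|w\|_0$. Convexity of $h$ and concavity of $g$ give
$$F(y(w))\le F(x)+r\langle c,w\rangle+E(w),\tag{3}$$
where $E(w)=o(\|w\|_1)$ is the Taylor remainder of $f$. Under (iv), $E(w)\le\frac L2r^2\|w\|_1^2$.

• **The BCD-g method.** Following [1], BCD-g chooses $k$ coordinates and minimizes $F(y)+\frac\theta2\|y-x\|_2^2$ over the feasible $y$ that agree with $x$ elsewhere. We assume that these minima are attained. The version in [1] uses a quadratic majorant of $f$, which is exact in its applications.

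• **The BCD-s method.** Algorithm 1 finds the working set and the step together. It solves a sequence of linear programs that share one random cost vector. Each program recomputes the whole step, so the support never exceeds $m+1$.

> **Algorithm 1 (BCD-s).** Take a feasible $x=x^0$ and $\epsilon>0$. Set $\eta=(150(m+1)^2)^{-2}$ and $r=\eta\epsilon/L$. Take a feasibility tolerance $0<\zeta\le Lr^2$ and set $T=1+\lceil\log_4(Lr^2/\zeta)\rceil$. Repeat:
>
> **(S1)** Form (2) for some $\xi\in\partial g(x)$. For each $b\in\{0,\pm\epsilon e_1,\dots,\pm\epsilon e_m\}$, find a vertex solution of $\min\{\langle c,w\rangle:Aw=b,\ w\in\Delta\}$. **Stop** if the value for $b=0$ exceeds $-\epsilon$, or if another program is infeasible or has positive value. Otherwise keep only the $N\le2(m+1)^2$ columns used by these solutions.
>
> **(S2)** Draw $\gamma$ uniformly from $[1,2]^N$ and set $w^0=0$. For $t=0,\dots,T-1$, let $w^{t+1}$ be a vertex solution of
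> $$\min_{w\ge0}\langle\gamma,w\rangle,\quad s.t.\ \langle c,w\rangle\le-\tfrac\epsilon8,\quad u(y(w^t))+rJ(y(w^t))D(w-w^t)=0.\tag{4}$$
>
> **(S3)** If $\|u(y(w^T))\|_1\le\zeta$, replace $x$ by $y(w^T)$. Otherwise return to (S2).

## 5 Optimality Analysis

**Definition 5.1 (Critical Point, Regular Point).** A feasible $x$ is *critical* if for every $\xi\in\partial g(x)$ there is $\lambda\in\mathbb R^m$ with
$$0\in\nabla f(x)+\xi+\partial h(x)+J(x)^\top\lambda.\tag{5}$$
It is *regular* if $J(x)\mathcal T(x)=\mathbb R^m$.

Regularity is Robinson's constraint qualification. It allows every coordinate to be at a bound.

**Definition 5.2 (Coordinate-Wise Stationary Point).** A feasible $x$ is a *$k$-CWS-point* if, for some $\theta\ge0$, every feasible $y$ with $\|y-x\|_0\le k$ satisfies $F(y)+\frac\theta2\|y-x\|_2^2\ge F(x)$.

This includes the CWS-points of [1]. All our counterexamples have $\theta=0$ and convex quadratic or linear $f$, so they are also CWS-points in the sense of [1].

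**Lemma 5.3 (Continuous Vertex Selection [14], Proof in Appendix A.1).** Suppose that $\langle c,w\rangle$ is bounded below on each set $\{w\ge0:Mw=b\}$. On the cone of feasible $b$, there is a continuous, positively homogeneous choice $w(b)$ of minimizer whose support indexes linearly independent columns of $M$.

**Lemma 5.4 (Sparse Lifting, Proof in Appendix A.2).** Let $x$ be feasible, and keep any set of columns in (2) such that the columns of $A$ positively span $\mathbb R^m$. Let $\bar w\ge0$ have support $S$, with $A\bar w=0$. For all small $t>0$ there is $w^t=t\bar w+o(t)\ge0$ with $u(y(w^t))=0$. Its support lies in $S\cup R_t$, where the columns in $R_t$ are independent modulo the span of $A_S$. In particular,
$$\|w^t\|_0\le m+|S|-\operatorname{rank}A_S .$$

**Theorem 5.5 (Exact Block Size, Proof in Appendix A.3).**

**(i)** Every regular $(m+1)$-CWS-point is critical.

**(ii)** Let $u$ be real analytic. Then every regular $k$-CWS-point is critical, for all $f,h,g$, if and only if $k\ge\kappa(u)$.

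**Remarks.** **(i)** Regularity cannot be dropped, even for one constraint with nonzero gradient. Let $n\ge3$, let $h$ be the indicator of $\mathbb R^n_+$, and take $g=0$, $f=-x_1$ and
$$u(x)=x_n-\prod_{i<n}x_i+\sum_{i<n}x_i^{2n}.$$
Every nonzero feasible point has $x_1,\dots,x_{n-1}>0$. So the origin is an $(n-2)$-CWS-point, yet it violates (5). Some qualification is therefore needed in [1, Theorem 5.6].

**(ii)** Analyticity cannot be weakened to $C^\infty$ in part (ii). Take the constraints $x_j=\phi_j(x_0)$ for $1\le j\le m$. Choose smooth $\phi_j$ that vanish on $(-\infty,0]$ and are positive on $(0,\infty)$, with at most one nonzero derivative $\phi_j'$ at each point. Then $\kappa(u)=2$, but the origin is an $m$-CWS-point of $F=-x_0$.

We next add $q$ continuously differentiable constraints $v_l(x)\le0$ to the definition of feasibility. Let $g=0$, let $h$ be the indicator of $X$, and write $v_0=f$. We normalize so that $\|\nabla v_l(x)\|_\infty\le1$ for $0\le l\le q$. With $\mathcal I$ consisting of $0$ and the active indices, define
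$$\chi(x)\triangleq\max\Big\{\min_{l\in\mathcal I}-\langle\nabla v_l(x),d\rangle:\ d\in\mathcal T(x),\ J(x)d=0,\ \|d\|_1\le1\Big\}\in[0,1].$$
By duality, $\chi(x)$ is the least $\ell_\infty$ residual in the Fritz John conditions when the multipliers indexed by $\mathcal I$ sum to one. Let $\Gamma(k,m,q)$ be the supremum of $\chi(x)$ over all dimensions, all such problems, and all $k$-CWS-points with $J(x)\mathcal T(x)=\mathbb R^m$.

**Theorem 5.6 (Optimality Hierarchy under Inequalities, Proof in Appendix A.4).** Put $j=k-m$. There are absolute constants $c_0,C_0>0$ such that:

**(i)** $\Gamma=1$ if $j\le0$, and $\Gamma=0$ if and only if $j>q$.

**(ii)** If $1\le j\le q$, then $\Gamma\le C_0\min\{1,\sqrt{\log(2q/j)/j}\}$.

**(iii)** If $1\le j\le c_0q$, then $\Gamma\ge c_0\min\{1,\sqrt{\log(2q/j)/j}\}$.

**Remarks.** Accuracy $\epsilon$ needs only $m+\mathcal O(\epsilon^{-2}\log 2q)$ coordinates, although every move satisfies all $m+q$ constraints exactly. The lower bounds use linear programs, so curvature does not change the worst-case order.

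## 6 Convergence Analysis

This section uses assumption (iv) and no constraint qualification.

**Definition 6.1 ($\epsilon$-Fritz John Point).** A point $x\in X$ is *$\epsilon$-stationary for* $\xi\in\partial g(x)$ if
$$\|\lambda_0(\nabla f(x)+\xi)+J(x)^\top\lambda+s\|_\infty\le\epsilon$$
for some $\lambda_0\ge0$ and $\lambda$ with $\max\{\lambda_0,\|\lambda\|_\infty\}=1$, and some $s\in\partial(\lambda_0h)(z)$ with $\|z-x\|_\infty\le\epsilon/L$. It is *$\epsilon$-stationary* if this holds for every $\xi$.

**Lemma 6.2 (Proof in Appendix B.1).** Suppose that $x$ is not $\epsilon$-stationary for $\xi$, and let $r\le\epsilon/L$. Whenever $|b_0|+\|b\|_1\le\epsilon$, some $w\in\Delta$ has $Aw=b$ and $\langle c,w\rangle\le b_0$.

**Theorem 6.3 (Global Convergence for BCD-g, Proof in Appendix B.2).**

**(i) (Sufficient Decrease)** If a feasible $x$ is not $\epsilon$-stationary, there is a feasible $y$ with $\|y-x\|_0\le m+1$ and
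$$F(y)+\tfrac\theta2\|y-x\|_2^2\le F(x)-\frac{\epsilon^2}{4L+2\theta}.$$

For the next two parts, let $m+1\le k\le n$ and suppose that the optimal value $F^*$ is finite. Put $\pi=1$ if BCD-g uses the best block, and $\pi=\binom k{m+1}/\binom n{m+1}$ if it uses a uniformly random block.

**(ii) (Iteration Complexity)** The expected number of iterations before an $\epsilon$-stationary iterate is at most $(4L+2\theta)(F(x^0)-F^*)/(\pi\epsilon^2)$.

**(iii) (Linear Rate)** Suppose that, for all $\epsilon>0$, every feasible $\epsilon$-stationary point with $F(x)\le F(x^0)$ has $F(x)-F^*\le\epsilon^2/(2\mu)$. Then $\mathbb E[F(x^{t+1})-F^*]\le(1-\frac{\pi\mu}{2L+\theta})\,\mathbb E[F(x^t)-F^*]$.

**Remarks.** For $\theta=0$ the decrease is $\epsilon^2/(4L)$, against $\epsilon^2/(2L)$ for unconstrained greedy coordinate descent. The feasible set need not be convex.

The step in Theorem 6.3 is a Brouwer fixed point, and the Lipschitz constant of the underlying map is not controlled. The next lemma lets us replace that map by a convergent iteration.

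**Lemma 6.4 (Isolation, Proof in Appendix B.3).** Let $P\subseteq[0,1]^N$ be nonempty and compact, and let $\gamma$ be uniform on $[1,2]^N$. With probability at least $1/2$, some $w^*\in P$ satisfies
$$\langle\gamma,w-w^*\rangle\ge\frac{\|w-w^*\|_\infty^2}{24N}\quad\text{for all }w\in P.$$

**Theorem 6.5 (Complexity of BCD-s, Proof in Appendix B.4).** Suppose that $F\ge F_{\rm low}$ on $\{x\in X:\|u(x)\|_1\le\zeta\}$.

**(i)** Every iterate of Algorithm 1 lies in this set and differs from the previous one in at most $m+1$ coordinates.

**(ii)** In expectation, an iteration solves at most $2m+1+2T$ linear programs and evaluates $u$ and $J$ at $\mathcal O(T)$ points.

**(iii)** The algorithm stops at a point that is $\epsilon$-stationary for the chosen $\xi$. The number of updates is at most
$$\frac{16L(F(x^0)-F_{\rm low})}{\eta\epsilon^2}=\mathcal O\Big(\frac{(m+1)^4L(F(x^0)-F_{\rm low})}{\epsilon^2}\Big).$$

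**Remarks.** **(i)** The tolerance enters the work per iteration only through $\log(1/\zeta)$, and feasibility errors do not accumulate.

**(ii)** For fixed $m$, the order of the bound is optimal among methods that change $m+1$ coordinates per step. Take $f=\frac L2\sum_{i\le p}(x_i-2\epsilon/L)^2$, $u_j=2\epsilon x_{p+j}$ and $x^0=0$. All $p$ coordinates must move, and $f(x^0)=2p\epsilon^2/L$.

**(iii)** Under regularity, $\epsilon$-stationarity gives an approximate form of (5). Suppose that each $h_i$ is $H$-Lipschitz on its domain and $\|\nabla f(x)+\xi\|_\infty\le H$. Suppose also that $\|J(x)^\top\lambda+s\|_\infty\ge\sigma\|\lambda\|_\infty$ for all $\lambda$ and all normals $s$ to $X$ at $z$. Then $\epsilon\le\sigma/2$ forces $\lambda_0\ge\min\{1,\sigma/(4H)\}$. In a given application, $L$ and this regularity condition may depend on $n$.

## 7 First-Order Strategies for Working Set Selection

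Greedy rules, including those in [1], fix the working set before solving the subproblem. Call a rule *first-order* if it chooses the working set $B$ from $x$, $h$, $\xi$, $\nabla f(x)$ and $J(x)$ alone. Call it *reliable* if, whenever $x$ is regular and (5) fails for $\xi$, some feasible change of the coordinates in $B$ decreases $F$.

**Theorem 7.1 (Proof in Appendix C).** A reliable first-order rule with $|B|\le k$ exists for all problems with $m$ equality constraints if and only if $k\ge2m+1$.

**Remarks.** Algorithm 1 attains $m+1$ because it evaluates the constraints at trial points before committing to a working set.

## 8 Conclusion

For analytic constraints, the largest Jacobian circuit determines the block size that feasible coordinate descent needs. Blocks of size $m+1$ give dimension-free iteration bounds, and linear programming finds suitable steps. We have not proved a dimension-free rate at block size $\kappa(u)<m+1$, nor determined the order of $\Gamma$ for $c_0q<j\le q$. The factor $(m+1)^4$ may also be improvable.

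## References

1. Z. Yuan, G. Yuan, L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918, 2024.
2. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
3. N. List, H. U. Simon. General polynomial time decomposition algorithms. *J. Mach. Learn. Res.* 8, 2007.
4. P. Tseng, S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.* 140, 2009.
5. I. Necoara, A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Comput. Optim. Appl.* 57, 2014.
6. A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.
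7. U. Shalit, G. Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*, 2014.
8. D. H. Gutman, N. Ho-Nguyen. Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. *Math. Oper. Res.* 48, 2023.
9. E. G. Birgin, J. M. Martínez. Block coordinate descent for smooth nonconvex constrained minimization. arXiv:2111.13103, 2021.
10. Y. Nabou, L. El Bourkhissi, S. U. Stich, T. Valkonen. Monotone and nonmonotone linearized block coordinate descent methods for nonsmooth composite optimization problems. arXiv:2506.12397, 2025.
11. C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of finding first-order critical points in constrained nonlinear optimization. *Math. Program.* 144, 2014.
12. B. Polyak, A. Tremba. Sparse solutions of optimal control via Newton method for under-determined systems. *J. Global Optim.* 76, 2020.
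13. H. Halkin. Implicit functions and optimization problems without continuous differentiability of the data. *SIAM J. Control* 12, 1974.
14. D. W. Walkup, R. J.-B. Wets. Lifting projections of convex polyhedra. *Pacific J. Math.* 28, 1969.
15. S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* 19, 1972.
16. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
17. J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.
18. V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.
19. L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
20. P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44, 2015.
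21. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
22. C. Davis. Theory of positive linear dependence. *Amer. J. Math.* 76, 1954.

# Appendix

## A Proofs of Results in Section 5

### A.1 Proof of Lemma 5.3

Minimize $\langle c,w\rangle$, then $w_1$ among the minimizers, then $w_2$, and so on. The successive solution sets are faces, and the last is a single point $w(b)$. This point is a vertex, so its support indexes independent columns.

By duality, the value of a bounded linear program is a maximum of finitely many linear functions of its feasible right-hand side. Each $w_a(b)$ is such a value, with right-hand side consisting of $b$ and the earlier values. Continuity and homogeneity follow by induction. ∎

### A.2 Proof of Lemma 5.4

Let $\Pi$ be the orthogonal projection onto $(\operatorname{span}A_S)^\perp$. Apply Lemma 5.3 to $\Pi A$, with zero cost and right-hand side $\Pi b$. This gives $z'(b)\ge0$ for every $b\in\mathbb R^m$, with support independent modulo $\operatorname{span}A_S$.

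The vector $b-Az'(b)$ lies in $\operatorname{span}A_S$. Add $A_S^\dagger(b-Az'(b))$ to $z'(b)$ on the coordinates $S$, and call the result $z(b)$. The map $z$ is continuous and positively homogeneous, so $\|z(b)\|_1\le K\|b\|_1$ for some $K$. It satisfies $Az(b)=b$ and is non-negative outside $S$.

Write $u(y(w))/r=Aw+\varrho(w)$, where $\varrho$ is continuous and $\varrho(w)=o(\|w\|_1)$. The map
$$b\mapsto-\varrho(t\bar w+z(b))$$
is uniformly $o(t)$ on the ball $\|b\|_1\le t$. For small $t$, Brouwer's theorem gives a fixed point $b_t$, and $b_t=o(t)$. Put $w^t=t\bar w+z(b_t)$. Then $u(y(w^t))/r=b_t+\varrho(w^t)=0$. Since $\bar w>0$ on $S$, we have $w^t\ge0$ for small $t$. ∎

### A.3 Proof of Theorem 5.5

**(i)** Let $x$ be regular, and suppose that (5) fails for $\xi$. Put
$$\psi(d)=\langle\nabla f(x)+\xi,d\rangle+h(x+d)-h(x),\qquad p(b)=\inf\{\psi(d):J(x)d=b\}.$$
The function $p$ is convex, and regularity puts $0$ in the interior of its domain. If $p(0)=0$, then $p$ has a subgradient $-\lambda$ at $0$, and this $\lambda$ satisfies (5). Hence some $d$ has $J(x)d=0$ and $\psi(d)<0$.

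Choose $r$ smaller than every nonzero $|d_i|$, and small enough that the columns of $D$ generate $\mathcal T(x)$. Then the columns of $A$ positively span $\mathbb R^m$. Let $w$ put weight $|d_i|$ on the column $\operatorname{sign}(d_i)e_i$. We have $Aw=0$, and monotonicity of the secant slopes of each $h_i$ gives $\langle c,w\rangle\le\psi(d)<0$.

Some extreme ray $\bar w$ of the cone $\{w\ge0:Aw=0\}$ therefore has $\langle c,\bar w\rangle<0$. Its support $S$ is a circuit of $A$. Lemma 5.4 gives feasible points $y^t=y(w^t)$ with $\|y^t-x\|_0\le m+1$. By (3), for every $\theta$ and all small $t$,
$$F(y^t)+\tfrac\theta2\|y^t-x\|_2^2\le F(x)+rt\langle c,\bar w\rangle+o(t)<F(x).\tag{6}$$
So $x$ is not an $(m+1)$-CWS-point.

**(ii) Sufficiency.** We continue with these points, passing to a sequence $t\to0$ along which $R_t=R$ is fixed. Choose $a\in S$, and let $i$ be its coordinate. The columns in $(S\setminus\{a\})\cup R$ are independent. Since $J(x)$ has rank $m$, their coordinates extend to a set $I$ with $J_I(x)$ square and nonsingular.

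Near $x$, the set $\{u=0\}$ is the graph $y_I=\phi(y_{I^c})$ of an analytic map on a ball, and $J_I$ is nonsingular on this graph. The point $y^t\ne x$ agrees with $x$ outside $I\cup\{i\}$, so $i\notin I$. For small $t$, it follows that $y^t-x$ is supported in
$$C=\{i\}\cup\{j\in I:\partial_i\phi_j\not\equiv0\}.$$

A finite product of nonzero analytic functions on a ball is nonzero. So at some point of the graph, all the derivatives $\partial_i\phi_j$ with $j\in C\setminus\{i\}$ are nonzero. There the identity $J_i+J_I\partial_i\phi=0$ shows that $C$ is a circuit. Thus $|C|\le\kappa(u)$, and (6) shows that $x$ is not a $\kappa(u)$-CWS-point.

**Necessity.** Let $k<\kappa(u)$. Choose $y$ with $u(y)=0$ and $\operatorname{rank}J(y)=m$, and a circuit $C$ of $J(y)$ with $|C|>k$. Let $\bar d$ be a unit kernel vector with support $C$. Define
$$F(y+d)=-\langle\bar d,d\rangle+K\|d\|_2^2+K\|d_{C^c}\|_1,$$
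where the last term is $h$ and $g=0$. Since $X=\mathbb R^n$, the point $y$ is regular. Every vector on the right of (5) has inner product $-1$ with $\bar d$, so $y$ is not critical.

Let $y+d$ be feasible, with $\|d\|_0\le k$ and $\|d\|_2\le1$. For constants $K_1,K_2$ independent of $d$,
$$\|d_C\|_2\overset{①}{\le}K_1\|J_C(y)d_C\|_2\overset{②}{\le}K_2\big(\|d\|_2^2+\|d_{C^c}\|_1\big),$$
where step ① holds because $d_C$ is supported on a proper subset of a circuit, and step ② uses $J(y)d=\mathcal O(\|d\|_2^2)$. If $\|d\|_2>1$, then $\|d_C\|_2\le\|d\|_2^2$. So $K=\max\{1,K_2\}$ makes $y$ a $k$-CWS-point. ∎

### A.4 Proof of Theorem 5.6

For a probability vector $w$, let
$$V(w)=\{z:\operatorname{supp}z\subseteq\operatorname{supp}w,\ Az=0,\ \mathbf 1^\top z=0\}.$$
We begin with a lemma that reduces the dimension of this space.

**Lemma A.1.** Let $G$ have at most $q+1$ rows and entries in $[-1,1]$. Let $\nu=\dim V(w)\ge1$, $\ell=\log(e+8(q+1)/\nu)$ and $\tau=\sqrt{(\ell+1)/\nu}$. There is a probability vector $w'$ with $Aw'=Aw$, $\dim V(w')\le3\nu/4$ and $\|G(w'-w)\|_\infty\le6\tau$.

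*Proof.* Give $V(w)$ the Euclidean norm $\|z\|_w^2=\sum_{w_a>0}z_a^2/w_a$. Let $G_l$ run over the rows of $G$ and their negatives. By Cauchy–Schwarz, each is a functional of norm at most one. On the polytope $Q=\{z\in V(w):|z_a|\le w_a\text{ for all }a\}$ we have $\|z\|_w\le1$.

Minimize
$$\Psi(z,t)=t+\frac{4\tau}{\ell\nu}\sum_l\Big(\frac\tau{s_l}\Big)^\ell-2\tau\|z\|_w^2,\qquad s_l=t-G_lz>0,$$
over $z\in Q$ and $t$. The minimum is attained, since $\Psi\to\infty$ as $t\to\infty$ or $s_l\to0$. At a minimizer,
$$\|Gz\|_\infty\le t\le\Psi(0,e\tau)+2\tau\le(e+3)\tau\le6\tau .$$

Stationarity in $t$ gives $\sum_l(\tau/s_l)^{\ell+1}=\nu/4$. So at most $\nu/4$ indices have $s_l<\tau$. The Hessian in $z$ is
$$\frac{4(\ell+1)}\nu\sum_l\Big(\frac\tau{s_l}\Big)^{\ell+1}\frac{G_l\otimes G_l}{s_l}-4\tau\,\mathrm{Id}.$$
The terms with $s_l\ge\tau$ have total trace at most $(\ell+1)/\tau=\tau\nu$. Their sum thus has at most $\nu/4$ eigenvalues of size $4\tau$ or more. Hence the Hessian is negative definite on a subspace of codimension at most $\nu/2$.

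Let $S^\pm=\{a:z_a=\pm w_a\ne0\}$. The Hessian is positive semidefinite on the vectors of $V(w)$ that vanish on $S^+\cup S^-$. So that subspace has codimension at least $\nu/2$. Vanishing on one of $S^+$ and $S^-$ therefore imposes at least $\nu/4$ independent conditions. Take $w'=w-z$ in the first case and $w'=w+z$ in the second. ∎

**Upper bounds.** Let $x$ be a regular $k$-CWS-point with $\chi(x)>0$. Choose $r$ so that the columns of $D$ generate $\mathcal T(x)$. Let $G$ have rows $\nabla v_l(x)^\top D$ for $l\in\mathcal I$. Some probability vector $w$ has $Aw=0$ and $Gw\le-\chi(x)\mathbf 1$.

No $\bar w\ge0$ with support $S$ can satisfy
$$A\bar w=0,\qquad G\bar w<0,\qquad |S|-\operatorname{rank}A_S\le j.\tag{7}$$
Otherwise Lemma 5.4 would give moves on at most $m+j$ coordinates that preserve $u=0$. These moves decrease the objective and all active constraints at first order, contradicting the CWS property.

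If $j>q$, take a vertex of $\{w\ge0:Aw=0,\ Gw\le-\mathbf 1\}$. Its support indexes independent columns of the stacked matrix $\binom AG$, so it satisfies (7). This contradiction gives $\Gamma=0$.

If $1\le j\le q$, apply Lemma A.1 repeatedly until $\dim V(w)<j$. The final support satisfies $|S|-\operatorname{rank}A_S\le j$. The dimensions at which the lemma is applied are at least $j$ and decrease geometrically. So the errors sum to at most $C_0\sqrt{\log(2q/j)/j}$. Since (7) fails, $\chi(x)$ is at most this sum. Together with $\chi\le1$, this proves (ii).

**Lower bounds.** If $j\le0$, constrain $m+1$ free variables to be equal, and minimize minus their sum. Every feasible point is a $k$-CWS-point with $\chi=1$. Here and below, unused inequalities are taken to be inactive.

For $j\ge1$ it suffices to give examples with $m=0$ and $X=\mathbb R^N_+$, at the origin. Indeed, we can add $m$ free variables, each constrained to equal $\mathbf 1^\top x/m$. Every nonzero move then changes all of them, the origin is regular, and $\chi$ falls by a factor of at most two.

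For $j\le q$, minimize $-x_0$ subject to $x_0\le x_l$ for $1\le l\le q$. An improving move needs $q+1$ coordinates, and the direction $(1,2,\dots,2)$ shows that $\chi(0)>0$. This completes (i).

For (iii), let $1\le\ell\le j$ be an integer, $N=256j$ and $\alpha=\sqrt{\ell/(2j)}$. Let $\omega$ be uniform on $\{\pm1\}^N$, and let $w$ be a $j$-sparse probability vector. Split its support into at most $\ell$ groups of size at most $2j/\ell$.

A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, each group $B$ has
$$\langle\omega_B,w_B\rangle\ge\tfrac12\|w_B\|_2\ge\tfrac\alpha2\|w_B\|_1$$
with probability at least $3/32$. Independence gives $\mathbb P(\langle\omega,w\rangle\ge\alpha/2)\ge(3/32)^\ell$.

Let $\mathcal E=\{\omega:\mathbf 1^\top\omega/N\le\alpha/4\}$. Hoeffding's inequality gives $\mathbb P(\omega\notin\mathcal E)\le e^{-4\ell}$. So each half-space $\{\langle\omega,w\rangle\ge\alpha/2\}$ contains at least a fraction $(3/32)^\ell-e^{-4\ell}\ge e^{-3\ell}$ of $\mathcal E$.

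We use the net theorem [21]: for $0<\beta\le1/2$, every finite subset of $\mathbb R^N$ has $\mathcal O(N\beta^{-1}\log\beta^{-1})$ points that meet each half-space containing a $\beta$-fraction of it. Hence some $\mathcal N\subseteq\mathcal E$ with $|\mathcal N|\le C_1je^{4\ell}$ meets all our half-spaces, where $C_1$ is absolute. Choose
$$\ell=\min\{j,\lfloor\tfrac14\log(q/(C_1j))\rfloor\}.$$
If $j/q$ is below a small absolute constant, then $\ell\ge1$, $|\mathcal N|\le q$, and $\ell$ is of order $\min\{j,\log(2q/j)\}$.

Now minimize $-\mathbf 1^\top x$ over $x\ge0$, subject to
$$\tfrac12\big(\langle\omega,x\rangle-\tfrac{3\alpha}8\mathbf 1^\top x\big)\le0\qquad(\omega\in\mathcal N).$$
No nonzero $j$-sparse point is feasible, so the origin is a $j$-CWS-point. The direction $\mathbf 1/N$ gives $\chi(0)\ge\alpha/16$, which proves (iii). ∎

## B Proofs of Results in Section 6

### B.1 Proof of Lemma 6.2

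Suppose that the closed convex set $\{(\langle c,w\rangle+t,Aw):w\in\Delta,\ t\ge0\}$ misses $(b_0,b)$. Strict separation gives $\lambda_0\ge0$ and $\lambda$, normalized as in Definition 6.1, such that
$$\lambda_0c_a+\langle\lambda,A_a\rangle>\lambda_0b_0+\langle\lambda,b\rangle\ge-\epsilon\quad\text{for every }a.\tag{8}$$

Put $v=\lambda_0(\nabla f(x)+\xi)+J(x)^\top\lambda$ and $\phi_i(t)=v_it+\lambda_0h_i(x_i+t)+\epsilon|t|$. If $\pm e_i$ is a column of $D$, then (8) gives $\phi_i(\pm r)>\phi_i(0)$. Otherwise $\phi_i(\pm r)=+\infty$. So the closed convex function $\phi_i$ has a minimizer $t_i\in(-r,r)$, where
$$0\in v_i+\partial(\lambda_0h_i)(x_i+t_i)+[-\epsilon,\epsilon].$$
With $z_i=x_i+t_i$, this makes $x$ $\epsilon$-stationary for $\xi$, a contradiction. ∎

### B.2 Proof of Theorem 6.3

**(i)** Choose $\xi$ for which $\epsilon$-stationarity fails, and let $r=\epsilon/(2L+\theta)$. Apply Lemma 5.3 to the system $Aw=b$, $\mathbf 1^\top w+s=1$, with $w,s\ge0$ and cost $\langle c,w\rangle$. By Lemma 6.2, it gives a continuous map $w(b)\in\Delta$ on the ball $\|b\|_1\le Lr/2$, with
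$$\|w(b)\|_0\le m+1,\qquad\langle c,w(b)\rangle\le-\epsilon+Lr/2 .$$

Assumption (iv) gives $\|u(y(w))-rAw\|_1\le Lr^2/2$ on $\Delta$. So $b\mapsto b-u(y(w(b)))/r$ maps the ball continuously into itself. At a fixed point, $y=y(w(b))$ is feasible, and
$$F(y)+\tfrac\theta2\|y-x\|_2^2-F(x)\overset{①}{\le}-r\epsilon+(L+\tfrac\theta2)r^2\overset{②}{=}-\frac{\epsilon^2}{4L+2\theta},$$
where step ① uses (3) and $\|y-x\|_2\le r$, and step ② uses the choice of $r$.

**(ii)** BCD-g never increases $F$. At an iterate that is not $\epsilon$-stationary, it achieves the decrease in (i) with conditional probability at least $\pi$. Sum the expected decreases up to the first $\epsilon$-stationary iterate, and use $F\ge F^*$.

**(iii)** If $\epsilon^2<2\mu(F(x^t)-F^*)$, then $x^t$ is not $\epsilon$-stationary. The conditional expected decrease is then at least $\pi\epsilon^2/(4L+2\theta)$. Let $\epsilon^2$ increase to $2\mu(F(x^t)-F^*)$. ∎

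### B.3 Proof of Lemma 6.4

Fix an index $a$ and condition on the other costs. The function
$$V(t)=\min_{w\in P}\Big(tw_a+\sum_{a'\ne a}\gamma_{a'}w_{a'}\Big)$$
is concave, with slopes in $[0,1]$. So $\mu=-V''$ is a measure of mass at most one.

Let $K=12N$, and call $t$ *bad* if $\mu([t-s,t+s])>Ks$ for some $s>0$. The Hardy–Littlewood inequality states that the centers of intervals $I$ with $\mu(I)>\beta|I|$ form a set of Lebesgue measure at most $3\mu(\mathbb R)/\beta$. Thus $\gamma_a$ is bad with probability at most $6/K=1/(2N)$.

With probability at least $1/2$, no cost is bad. In that case let $w^*$ minimize $\langle\gamma,\cdot\rangle$ on $P$. For each $a$, the function $V$ is differentiable at $\gamma_a$ with derivative $w_a^*$, and $|V'(\gamma_a+s)-w_a^*|\le K|s|$ for almost every $s$. For $w\in P$ and $s\in\mathbb R$, it follows that
$$\langle\gamma,w\rangle+sw_a\ge V(\gamma_a+s)\ge\langle\gamma,w^*\rangle+sw_a^*-Ks^2/2 .$$
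Taking $s=(w_a^*-w_a)/K$ gives $\langle\gamma,w-w^*\rangle\ge(w_a-w_a^*)^2/(2K)$ for every $a$. ∎

### B.4 Proof of Theorem 6.5

If (S1) stops, Lemma 6.2 shows that $x$ is $\epsilon$-stationary for $\xi$. Suppose that it does not stop, and assume inductively that $x\in X$ and $\|u(x)\|_1\le\zeta$. Unmarked norms below are $\ell_1$ norms or the induced operator norms.

Let $U(w)=u(y(w))/(r\epsilon)$, and let $U_{\bar w}$ be its linearization at $\bar w\in\Delta$. Since $\eta=Lr/\epsilon$, for $w\in\Delta$ we have
$$\|U(0)\|\le\eta,\quad\|U'(w)-U'(0)\|\le\eta,\quad\|U(w)-U_{\bar w}(w)\|\le\tfrac\eta2\|w-\bar w\|^2.\tag{9}$$

**Step 1: repair.** Let $\Phi$ be $U$ or $U_{\bar w}$. We claim that if $w\ge0$ and $\|w\|+2\|\Phi(w)\|\le1$, then some $z\ge0$ satisfies
$$\Phi(w+z)=0,\qquad\langle c,z\rangle\le0,\qquad\|z\|\le2\|\Phi(w)\|.\tag{10}$$

For any $b\in\mathbb R^m$, combine the solutions from (S1) for $\operatorname{sign}(b_j)\epsilon e_j$ with weights $|b_j|$. This gives $z(b)\ge0$ with $U'(0)z(b)=b$, $\langle c,z(b)\rangle\le0$ and $\|z(b)\|\le\|b\|$.

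Iterate $w\leftarrow w+z(-\Phi(w))$. Since $\|\Phi'-U'(0)\|\le1/2$ on $\Delta$, each step at least halves $\|\Phi(w)\|$. The quantity $\|w\|+2\|\Phi(w)\|$ does not increase, so the iterates stay in $\Delta$. Their limit gives (10).

**Step 2: the programs are well defined.** Let
$$P=\{w\in\Delta:U(w)=0,\ \langle c,w\rangle\le-\epsilon/8\}.$$
Let $w^\circ$ be one eighth of the solution from (S1) for $b=0$. Then $\|w^\circ\|\le1/8$, $U'(0)w^\circ=0$ and $\langle c,w^\circ\rangle\le-\epsilon/8$.

If $\|\bar w\|\le1/2$, then (9) bounds both $\|U(w^\circ)\|$ and $\|U_{\bar w}(w^\circ)\|$ by $2\eta$. By Step 1, both $P$ and the feasible set of (4) at $\bar w$ contain a point of norm at most $1/8+4\eta\le1/4$. As the costs lie in $[1,2]$, all minimizers over either set have norm at most $1/2$.

By induction, every $w^t$ exists and has $\|w^t\|\le1/2$, for every $\gamma$. Program (4) has $m+1$ constraints besides non-negativity, so $\|w^t\|_0\le m+1$.

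**Step 3: contraction.** The compact set $P$ does not depend on $\gamma$. Assume the event of Lemma 6.4, and write
$$\rho=\|w^t-w^*\|,\quad\rho_+=\|w^{t+1}-w^*\|,\quad s=\rho+\rho_+,\quad d=\|w^{t+1}-w^t\|\le\min\{1,s\}.$$

Repairing $w^*$ for $U_{w^t}$ gives a feasible point of (4). By (9) and (10),
$$\langle\gamma,w^{t+1}\rangle\le\langle\gamma,w^*\rangle+2\eta\rho^2 .$$
Repairing $w^{t+1}$ for $U$ gives $\tilde w\in P$ with $\|\tilde w-w^{t+1}\|\le\eta d^2$. Therefore
$$\langle\gamma,w^{t+1}-w^*\rangle\ge-2\eta d^2,\qquad\langle\gamma,\tilde w-w^*\rangle\le4\eta s^2.\tag{11}$$
Lemma 6.4 and the second inequality give
$$\|w^{t+1}-w^*\|_\infty\le(\sqrt{96N\eta}+\eta)s.\tag{12}$$

Let $p_+$ and $p_-$ be the norms of the positive and negative parts of $w^{t+1}-w^*$. The first inequality in (11) gives $p_-\le2p_++2\eta d^2$. Hence
$$\rho_+\le3p_++2\eta s\overset{①}{\le}\big[3(m+1)(\sqrt{96N\eta}+\eta)+2\eta\big]s\overset{②}{\le}47(m+1)^2\sqrt\eta\,s\le\frac s3,$$
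where step ① uses (12) and the fact that the positive part has at most $m+1$ nonzero entries, and step ② uses $N\le2(m+1)^2$. Thus $\rho_+\le\rho/2$, and $\|w^t-w^*\|\le2^{-t-1}$.

**Step 4: counting.** On the same event, $\|w^T-w^{T-1}\|\le2^{-(T-1)}$. By (9),
$$\|u(y(w^T))\|\le r\epsilon\eta\,4^{-(T-1)}=Lr^24^{-(T-1)}\le\zeta .$$
So each run of (S2) is accepted with probability at least $1/2$. With Step 2 and the test in (S3), this proves (i) and (ii).

By (3), every accepted update satisfies
$$F(y(w^T))-F(x)\le-\frac{r\epsilon}8+\frac{Lr^2}8\le-\frac{\eta\epsilon^2}{16L}.$$
Summing over the updates proves (iii). ∎

## C Proof of Theorem 7.1

**Sufficiency.** The radius $r$, the vector $\bar w$ and the circuit $S$ in Appendix A.3 depend only on first-order data. Let $p=\operatorname{rank}A_S=|S|-1$. Since $\bar w>0$ on $S$ and $A\bar w=0$, the columns of $A_S$ positively span their linear span.

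Steinitz's theorem (see [22]) states that a finite set positively spanning $\mathbb R^d$ has a positively spanning subset of at most $2d$ elements. Apply it in $\mathbb R^m/\operatorname{span}A_S$. Together with $S$, this gives at most $p+1+2(m-p)\le2m+1$ columns that positively span $\mathbb R^m$. Let $B$ be their coordinates. Lemma 5.4, applied to these columns, gives feasible moves within $B$ that satisfy (6).

**Necessity.** Let $x=(t,a,b)\in\mathbb R_+\times\mathbb R_+^m\times\mathbb R_+^m$, and minimize $-t$ subject to
$$u_j(x)=a_j-b_j+\omega_j\|x\|_2^2=0,\qquad\omega\in\{\pm1\}^m.$$
The origin is regular and not critical, and its first-order data do not depend on $\omega$. A working set of size at most $2m$ omits some coordinate. If it omits $t$, no decrease is possible. If it omits $b_j$, take $\omega_j=1$, and if it omits $a_j$, take $\omega_j=-1$. In both cases the $j$-th constraint forces $x=0$. ∎
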